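\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\J}{J_{\mathrm{sys}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Winner-Take-All Bias from One Value Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ben-Gal and Tong on winner-take-all
training in routed multi-agent LLM systems. A router deploys one of several
candidate answers, and winner-take-all pays the reward to its author alone. How
far is the resulting update from the system's gradient? The theorem identifies
the error with the return that the agent displaces from its competitors. The
original proof differentiates first, then rewrites the gradient using three
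conditioning steps and the zero conditional mean of the score. We differentiate
last. One identity for the competitors' expected reward, read off the law of a
rollout, replaces those steps, and every claim of the theorem follows under the
original hypotheses. The identity involves no derivatives, so it also describes
policy changes of any size.
\end{abstract}

\section{Introduction}

In a \emph{routed} system, several agents answer the same prompt, a router picks
one answer, and that answer earns a reward $G$. Under \emph{winner-take-all}, the
chosen agent is trained on $G$ and the others on zero. Ben-Gal and Tong
\cite[Theorem~1]{bt} prove that each agent then climbs its \emph{private utility},
the expected reward it collects itself. They compute the resulting bias for the
system gradient and give conditions under which it is zero.

Their proof works with gradients throughout. Each average is taken with the
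policy's score inside the expectation, and each needs an argument that the score
allows it. These arguments can be avoided. Once the prompt and an agent's answer
are fixed, the competitors' expected reward does not depend on which policy wrote
the answer. The distribution of prompts does not depend on that policy either. So
all the averaging can be done before a score appears. This note contains:
\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item \textbf{A simpler proof.} The whole theorem (Theorem~\ref{thm:wta}) follows
from the scalar identity \eqref{eq:value} and the rule
$\nabla\pi=\pi\nabla\log\pi$. The proof cites no lemma.
\item \textbf{Finite changes.} The same identity gives the exact gap between
private gain and system gain for any change of policy, and determines when the gap
always vanishes (Corollary~\ref{cor:finite}).
\end{enumerate}
\textbf{Roadmap.} Section~\ref{sec:model} sets up the model and states the
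theorem; Section~\ref{sec:value} presents the identity and compares the two
proofs; Appendix~\ref{app:proofs} gives the proofs in full.

\section{Related Work}

\paragraph{Private and system rewards.}
Theorem~\ref{thm:wta}, its model and its terminology are due to Ben-Gal and Tong,
whose proof \cite[Appendix~C.2]{bt} is the only earlier one we know. Aligning
private payoffs with a system objective is an older subject \cite{wt}. In a
potential game, each payoff equals a common objective plus a term that the player
cannot affect, so the two have the same gradient in that player's policy
\cite{ms,lopp}; Corollary~\ref{cor:finite} says when a routed agent is in this
position.

\paragraph{Score functions and performance differences.}
Differentiating an expectation through its density is the likelihood-ratio, or
REINFORCE, method \cite{glynn,williams}. The performance difference lemma of Kakade
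and Langford \cite{kl} writes a change in return as the mean, under the new policy,
of the old policy's advantage. Our identity \eqref{eq:value} is its one-step case,
with the competitors' reward in place of the agent's own; in one step it needs none
of the lemma's telescoping, and we derive it directly. Obtaining gradients from
such difference formulas is also a known idea \cite{cao,trpo,lee}. What we add is
the observation that this idea shortens the proof of Theorem~\ref{thm:wta}.

\section{Routed Systems and Displaced Return}
\label{sec:model}

\paragraph{Notation.}
There are $K$ agents, each with its own parameters. We fix an agent $i$ and hold
the other agents' parameters constant. The current parameter of agent $i$ is
$\theta_i$, a trial value in a neighborhood of it is $t$, and $\nabla$ is the
gradient in $t$ at $t=\theta_i$. We write $a$ for agent $i$'s answer and
$c=(c_j)_{j\ne i}$ for its competitors' answers. All functions are measurable.

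\paragraph{The law of a rollout.}
A prompt $H$ is drawn from $\mu$. Agent $i$ draws $A^{(i)}$ from the density
$\pi_t(\cdot\mid H)$, and the competitors draw $A^{(-i)}$ from a probability kernel
$Q$. The router selects $I=j$ with probability $p_j(H,A^{(i)},A^{(-i)})$, and the
reward is $G=r(H,A^{(I)})$. A bounded function $f$ of the rollout
$(H,A^{(i)},A^{(-i)},I)$ therefore has mean
\begin{equation}
\label{eq:law}
\E_t[f]=\iiint\sum_{j=1}^K f(h,a,c,j)\,p_j(h,a,c)\,
Q(dc\mid h,a)\,\pi_t(a\mid h)\,da\,\mu(dh),
\end{equation}
where $da$ is a fixed reference measure, such as counting measure on texts. We put
$\E:=\E_{\theta_i}$. In \cite{bt} the agents answer \emph{independently} given the
prompt, so $Q$ is the product of the competitors' policies and does not depend on
$a$. Only the last claim of the theorem needs this. The router may be the softmax
rule of \cite{bt} or any other.

We keep the standing assumptions of \cite{bt}: the reward $r$ is bounded, $\pi_t$
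is differentiable in $t$, the \emph{score}
$\Psi_i:=\nabla\log\pi_t(A^{(i)}\mid H)$ is square-integrable, and derivatives may
be taken under the integral sign.

\paragraph{Utilities and displaced return.}
Agent $j$ has private utility $U_j(t):=\E_t[\1_{\{I=j\}}G]$, and the system
objective is $\J(t):=\E_t[G]=\sum_jU_j(t)$. The competitors' return is
$D_i:=\sum_{j\ne i}p_j\,r(H,A^{(j)})$. Its conditional means
$\E[D_i\mid H,A^{(i)}]$ and $\E[D_i\mid H]$ are given by
\begin{equation}
\label{eq:d}
d_i(h,a):=\int\sum_{j\ne i}p_j(h,a,c)\,r(h,c_j)\,Q(dc\mid h,a),
\qquad
\bar d_i(h):=\int d_i(h,a)\,\pi_{\theta_i}(a\mid h)\,da .
\end{equation}
Put $\delta_i(h,a):=d_i(h,a)-\bar d_i(h)$. These three functions are bounded, and
inside an expectation they are evaluated on the rollout. Note that $\bar d_i$ uses
the current policy and stays fixed when $t$ varies.

\paragraph{Example: a plain answer and a showy one.}
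Take one prompt and two agents. Agent~2's answer always earns $1$. Agent~1 writes a
showy answer with probability $t$ and a plain one otherwise, and currently
$\theta_1=1/2$. The showy answer is worse, but the router prefers it:
\begin{center}
\begin{tabular}{@{}lcccr@{}}
\toprule
agent~1's answer & its reward & $p_1$ & $d_1$ & $\delta_1$\\
\midrule
plain & $1$ & $1/4$ & $3/4$ & $1/4$\\
showy & $1/2$ & $3/4$ & $1/4$ & $-1/4$\\
\bottomrule
\end{tabular}
\end{center}
Here $U_1(t)=1/4+t/8$ rises while $\J(t)=1-3t/8$ falls. The slopes differ by $1/2$,
which is the rate at which $\E_t[\delta_1]=1/4-t/2$ decreases. The theorem says
that the two always agree.

\begin{theorem}[The bias is the return taken from competitors \cite{bt}]
\label{thm:wta}
Assume that agent $i$'s parameter affects the router only through the answers, so
that the functions $p_j(h,a,c)$ do not depend on $t$. Then the mean winner-take-all
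update is the gradient of private utility,
\begin{equation}
\label{eq:private}
\E[\1_{\{I=i\}}\Psi_iG]=\nabla U_i,
\end{equation}
and the bias $b_i:=\E[\1_{\{I=i\}}\Psi_iG]-\nabla\J$ equals
\begin{equation}
\label{eq:bias}
b_i=-\nabla\sum_{j\ne i}U_j
=-\E\bigl[\Psi_i\bigl(d_i(H,A^{(i)})-\bar d_i(H)\bigr)\bigr].
\end{equation}
Thus $b_i=0$ exactly when $\delta_i$ is orthogonal in $L^2$ to each coordinate of
$\Psi_i$. Either of the following conditions implies $b_i=0$:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item $\E[D_i\mid H,A^{(i)}]=\E[D_i\mid H]$ almost surely;
\item the agents answer independently given $H$, and the router is
\emph{candidate-blind} for agent $i$, meaning that $p_j(h,a,c)$ does not depend on
$a$ for any $j\ne i$.
\end{enumerate}
\end{theorem}

\section{The Value Identity}
\label{sec:value}

The proof rests on one formula, valid for every $t$:
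\begin{equation}
\label{eq:value}
\sum_{j\ne i}U_j(t)
=\E_t[\delta_i]+\underbrace{\int\bar d_i\,d\mu}_{\text{constant in }t}.
\end{equation}
In the example it reads $U_2(t)=(1/4-t/2)+1/2$. Its derivative is the second
equality of \eqref{eq:bias}, with the competitors already averaged out and the
centering already in place.

\paragraph{Comparison with the original proof.}
The argument of \cite{bt} differentiates $U_i$ and $\J$, subtracts, and then
establishes the chain
\[
b_i=-\E[\Psi_i\1_{\{I\ne i\}}G]
=-\E[\Psi_iD_i]=-\E[\Psi_id_i]=-\E[\Psi_i\delta_i].
\]
The last three equalities condition on $(H,A^{(i)},A^{(-i)})$, on $(H,A^{(i)})$,
and on $H$. The final one also needs $\E[\Psi_i\mid H]=0$, which is proved
separately by differentiating $\int\pi_t(a\mid h)\,da=1$
\cite[Appendix~C.5]{bt}. Merging the first two conditionings shortens the chain but
leaves that auxiliary result in place. In our proof, \eqref{eq:value} replaces both
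the chain and the auxiliary result. The normalization of $\pi_t$ enters only
through the fact that $H$ has law $\mu$ for every $t$, and no quantity containing
the score is ever conditioned.

\paragraph{Finite changes.}
Because \eqref{eq:value} is proved without calculus, it applies to any policy. For
a probability kernel $\rho(da\mid h)$, define $\E_\rho$, $U_j(\rho)$ and $\J(\rho)$
by putting $\rho(da\mid h)$ in place of $\pi_t(a\mid h)\,da$ in \eqref{eq:law},
with $\mu$, $Q$ and the router unchanged. Write $\pi$ for the current policy.

\begin{corollary}[Private gain is system gain plus displaced return]
\label{cor:finite}
For every policy $\rho$ of agent $i$,
\begin{equation}
\label{eq:finite}
U_i(\rho)-U_i(\pi)=\J(\rho)-\J(\pi)-\E_\rho[\delta_i].
\end{equation}
The two gains are equal for all $\rho$ with $\rho(\cdot\mid h)\ll\pi(\cdot\mid h)$
for every $h$ if and only if condition~(i) of Theorem~\ref{thm:wta} holds.
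\end{corollary}

The proof of Theorem~\ref{thm:wta} does not use the corollary. Equation
\eqref{eq:finite} allows the support of the policy to change, as it can under
top-$p$ sampling. The equivalence is the finite counterpart of the remark on score
completeness in \cite[Appendix~D]{bt}.

\section{Conclusion}

As a function of agent $i$'s policy, the competitors' total utility is the mean of
the fixed function $\delta_i$ plus a constant. Differentiating this statement gives
the bias of winner-take-all, and both sufficient conditions for zero bias say that
$\delta_i$ vanishes.

\textbf{Limitations.}
The original proof is already elementary; ours saves steps by applying classical
tools in a different order. Like \cite{bt}, we assume that differentiation under
the integral is allowed. We treat the one theorem in the main text of \cite{bt},
and not its separate results on variance or on allocating evaluations.

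\section*{AI Use Statement}
This note, including its proofs, was written by an AI system. The proofs have not
been checked in a proof assistant.

\begin{thebibliography}{10}

\bibitem{bt}
E.~Ben-Gal and Y.~Tong.
Marginal-contribution policy gradients under filtered feedback for multi-agent LLMs.
arXiv:2604.22785, 2026.

\bibitem{wt}
D.~H. Wolpert and K.~Tumer.
Optimal payoff functions for members of collectives.
\emph{Advances in Complex Systems}, 4:265--279, 2001.

\bibitem{ms}
D.~Monderer and L.~S. Shapley.
Potential games.
\emph{Games and Economic Behavior}, 14:124--143, 1996.

\bibitem{lopp}
S.~Leonardos, W.~Overman, I.~Panageas, and G.~Piliouras.
Global convergence of multi-agent policy gradient in Markov potential games.
arXiv:2106.01969, 2021.

\bibitem{glynn}
P.~W. Glynn.
Likelihood ratio gradient estimation for stochastic systems.
\emph{Communications of the ACM}, 33(10):75--84, 1990.

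\bibitem{williams}
R.~J. Williams.
Simple statistical gradient-following algorithms for connectionist reinforcement
learning.
\emph{Machine Learning}, 8:229--256, 1992.

\bibitem{kl}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, 2002.

\bibitem{cao}
X.-R. Cao.
Stochastic learning and optimization---a sensitivity-based approach.
\emph{Annual Reviews in Control}, 33:11--24, 2009.

\bibitem{trpo}
J.~Schulman, S.~Levine, P.~Moritz, M.~I. Jordan, and P.~Abbeel.
Trust region policy optimization.
In \emph{International Conference on Machine Learning}, 2015. Section~2.

\bibitem{lee}
D.~Lee.
Advanced policies: a first-principles path from policy gradient to Q-learning.
arXiv:2005.08844. Appendix~A.2.

\end{thebibliography}

\appendix

\section{Proofs of Main Results}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:wta}}

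\begin{proof}
\emph{Step 1: average.}
Take $f=\1_{\{I\ne i\}}G$ in \eqref{eq:law}. By \eqref{eq:d}, the innermost
integral is $d_i(h,a)=\delta_i(h,a)+\bar d_i(h)$. Since $H$ has law $\mu$ for every
$t$, we get $\sum_{j\ne i}U_j(t)=\E_t[\delta_i]+\int\bar d_i\,d\mu$, which is
\eqref{eq:value}.

\emph{Step 2: differentiate.}
Only $\pi_t$ depends on $t$ in \eqref{eq:law}, and
$\nabla\pi_t=\pi_{\theta_i}\nabla\log\pi_t$.\footnote{Points with
$\pi_{\theta_i}(a\mid h)=0$ contribute nothing: there the nonnegative function
$t\mapsto\pi_t(a\mid h)$ is at a minimum, so its gradient is zero.}
Hence $\nabla\E_t[f]=\E[\Psi_if]$ for any fixed bounded $f$. The choice
$f=\1_{\{I=i\}}G$ gives \eqref{eq:private}. Step~1 and the choice $f=\delta_i$ then
give \eqref{eq:bias}:
\[
b_i=\nabla(U_i-\J)=-\nabla\sum_{j\ne i}U_j
=-\nabla\E_t[\delta_i]=-\E[\Psi_i\delta_i].
\]

\emph{Step 3: zero bias.}
Read coordinate by coordinate, this formula is the orthogonality criterion.
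Condition~(i) says that $\delta_i=0$ almost surely. Under~(ii), neither the
integrand nor the kernel defining $d_i$ in \eqref{eq:d} depends on $a$, so
$d_i=\bar d_i$ and again $\delta_i=0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:finite}}

\begin{proof}
Step~1 above applies unchanged to any $\rho$ and gives
$\J(\rho)-U_i(\rho)=\E_\rho[\delta_i]+\int\bar d_i\,d\mu$. By \eqref{eq:d},
$\int\delta_i(h,a)\,\pi(da\mid h)=0$ for every $h$, so subtracting the case
$\rho=\pi$ yields \eqref{eq:finite}.

If (i) holds, then $\delta_i=0$ almost surely under $\pi$, and hence under every
$\rho$ that is absolutely continuous with respect to $\pi$. The two gains are then
equal. Conversely, choose $\eta>0$ with $\eta\sup|\delta_i|\le1$ and set
\[
\rho(da\mid h):=\bigl(1+\eta\,\delta_i(h,a)\bigr)\,\pi(da\mid h).
\]
This is a probability kernel, it is absolutely continuous with respect to $\pi$,
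and $\E_\rho[\delta_i]=\eta\,\E[\delta_i^2]$. If the two gains are equal for this
$\rho$, then \eqref{eq:finite} forces $\delta_i=0$ almost surely, which is~(i).
\end{proof}

\end{document}
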